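# The Sharp Rate of Matching the Best Bandwidth for Normal-Type Kernel Density Estimators on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one density estimator can be as accurate, at every density, as the kernel estimator tuned with knowledge of that density. The setting is univariate, the criterion is mean integrated squared error (MISE), and all square integrable densities are allowed. The kernel is symmetric, smooth, rapidly decreasing and of order $r$, and its Fourier transform lies strictly between 0 and 1 away from the origin. For all large sample sizes $n$ the answer is no: the smallest attainable worst-case ratio of the two risks exceeds one by a quantity of exact order $n^{-1/(2r)}$. This order is $n^{-1/4}$ for the normal kernel and $n^{-1/8}$ for its bias reduced version. It is attained by an aggregate of bias reduced estimators, which is a probability density and also converges at rate $n^{-2\beta/(2\beta+1)}$ on every Sobolev ball of smoothness $\beta>0$.

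## Keywords

Kernel Density Estimation, Bias Reduction, Optimal Bandwidth, Oracle Inequality, Convergence Rate

## 1. Introduction

A new density estimator is usually judged against the ordinary kernel estimator with a well chosen bandwidth. Let $X_1,\dots,X_n$ be a random sample from a density $f\in L^2(\mathbb R)$, and let $\|\cdot\|$ be the $L^2$ norm. The accuracy of an estimator $T$ is measured by

$$\mathrm{MISE}_f(T)=E\|T-f\|^2=\int \mathrm{Bias}^2(T(x))\,dx+\int \mathrm{Var}(T(x))\,dx .$$

For a kernel $K$, put $K_h(x)=K(x/h)/h$ and $f_h(x)=n^{-1}\sum_iK_h(x-X_i)$. The best-bandwidth risk is

$$R_n^*(f)=\inf_{h>0}\mathrm{MISE}_f(f_h).$$

At a fixed and sufficiently smooth density, bias reduction eventually beats this benchmark. Article [1] subtracted an estimated bias from $f_h$ and combined the result with the geometric extrapolation of [2]. It reported faster pointwise rates, and gains in simulations at the normal density. Article [3] studied a multiplicative correction. Article [4] showed by exact calculation that higher order kernels may need very large samples before they help. Article [5] characterized the kernels that no other kernel improves uniformly as those whose Fourier transform lies in $[0,1]$. More recently, [6] reported simulations in which a data-driven spectral method edges out the best fixed bandwidth.

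A second line of work tries to match the benchmark. Article [7] proved that cross-validation is asymptotically optimal at each bounded density. Article [8] obtained an asymptotic factor of three in $L^1$ for every density. Articles [9]-[12] proved $L^2$ oracle inequalities with leading constant close to one. Their remainders or conditions involve features of $f$, typically its supremum, so they do not control the risk ratio uniformly in $f$. The lower bounds of [13] and [14] concern bandwidth selectors, and leave open what other estimators can do. For Gaussian regression, [15] showed that an ordered family of smoothers can be tuned at an additive cost of the order of the noise variance.

Both lines lead to the number

$$\rho_n=\inf_T\ \sup_f\ \frac{\mathrm{MISE}_f(T)}{R_n^*(f)},$$

where $T$ ranges over all estimators and $f$ over all square integrable densities on the line. A method that never loses to the best bandwidth would give $\rho_n\le1$. We prove that, for kernels of order $r$ satisfying conditions 1)-3) below and for all large $n$,

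$$1+c\,n^{-1/(2r)}\ \le\ \rho_n\ \le\ 1+C\,n^{-1/(2r)}. \tag{1.1}$$

The constants $c,C>0$ depend only on $K$. The lower bound rules out such a method, whatever bias correction or data-driven tuning it uses. The upper bound needs no assumption on the smoothness, height, tails or scale of $f$. We are not aware of an earlier version of either inequality.

Section 2 introduces a bias reduced estimator and shows that its savings are large whenever tuning is expensive. Section 3 aggregates these estimators and proves the upper bound. Section 4 proves the lower bound, and Section 5 contains some remarks.

## 2. A Bias Reduced Kernel Estimator with Flat Top

Write $k(s)=\int e^{2\pi isx}K(x)\,dx$, $\varphi(s)=Ee^{2\pi isX_1}$ and $\varphi_n(s)=n^{-1}\sum_je^{2\pi isX_j}$. The following conditions are used throughout:

1) $K$ is real, even and infinitely differentiable, and it decreases rapidly together with all its derivatives.

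2) $k(0)=1$ and $0<k(s)<1$ for $s\ne0$.

3) For some even $r\ge2$, the ratio $(1-k(s))/s^r$ has a positive finite limit as $s\to0$.

The normal kernel satisfies them with $r=2$. The estimator $f_h-\frac{h^2}{2}f_h''$ of [1], built on the normal kernel, has $k(s)=(1+2\pi^2s^2)e^{-2\pi^2s^2}$ and satisfies them with $r=4$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ unless stated otherwise. The function $b=(1-k)^2$ satisfies

$$c\min(1,s^{2r})\le b(s)\le C\min(1,s^{2r}),\qquad |sb'(s)|+|s^2b''(s)|\le Cb(s). \tag{2.1}$$

By Plancherel's theorem,

$$R(h):=\mathrm{MISE}_f(f_h)=\int b(hs)|\varphi(s)|^2ds+\frac1n\int k(hs)^2\bigl(1-|\varphi(s)|^2\bigr)ds. \tag{2.2}$$

Let $n\ge16$, and put

$$\varepsilon=n^{-1/(2r)},\qquad \Delta=\sqrt\varepsilon .$$

As in [1], we subtract an estimate of the bias $K_h*f-f$, but we use a much smoother pilot. Let $p_h$ have Fourier transform $\varphi_n(s)1(|hs|\le\Delta)$, and define

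$$\tilde f_h=f_h-(K_h*p_h-p_h). \tag{2.3}$$

The Fourier transform of $\tilde f_h$ is $\ell(hs)\varphi_n(s)$, where $\ell=1$ on $[-\Delta,\Delta]$ and $\ell=k$ elsewhere. Thus $\ell$ has a flat top, as in [16], and the width of the top shrinks with $n$.

With a bandwidth $h$ we associate four numbers:

$$v=\frac1{nh},\quad V=v+\int_{|s|>1/h}|\varphi|^2,\quad \mu=\frac1n\int_{|s|\le1/h}|\varphi|,\quad q=\sum_{m\in\mathbb Z}P_m^2, \tag{2.4}$$

where $P_m=P(mh\le X_1<(m+1)h)$. For $h/e\le h'\le eh$, the decay of $K$ gives

$$\int k(h's)|\varphi(s)|^2ds=EK_{h'}(X_1-X_2)\le\frac Ch\sum_{m,m'}\frac{P_mP_{m'}}{1+(m-m')^2}\le\frac{Cq}h . \tag{2.5}$$

In Section 3 the main cost of tuning will be a multiple of $\mu^2/(\varepsilon v)$. This need not be small compared with $\varepsilon R_n^*(f)$. The next theorem shows that the bias removed in (2.3) pays for the excess.

**Theorem 2.1.** Under 1), 2) and 3), for every density $f\in L^2(\mathbb R)$ there is a bandwidth $h\in\{e^{j\Delta}:j\in\mathbb Z\}$ such that $V\le CR_n^*(f)$, $q\ge c/n$, and for every $B>0$,

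$$\mathrm{MISE}_f(\tilde f_h)+B\frac{\mu^2}{\varepsilon v}\le(1+C_B\,\varepsilon)R_n^*(f). \tag{2.6}$$

Here $C_B$ depends only on $K$ and $B$.

**Proof.** For every $h$, (2.2) gives

$$R(h)\ge\int\min\{b(hs),k(hs)^2/n\}\,ds\ge cv.$$

Together with (2.1), this yields $V\le CR(h)$.

In particular $R(h)\to\infty$ as $h\to0$. As $h\to\infty$, dominated convergence gives $h(R(h)-\|f\|^2)\to\int(k^2-2k)<0$. Hence $R$ has a minimizer $h_0$, and $R(h_0)<\|f\|^2$.

Put $F(u)=R(e^uh_0)$. By (2.1) and the bound $R(h)\ge cv$, we have $|F'|+|F''|\le CF$. Also $F'(0)=0$. A grid point $h$ with $|\log(h/h_0)|\le\Delta$ therefore satisfies

$$R(h)\le(1+C\varepsilon)R_n^*(f), \tag{2.7}$$

and so $V\le CR_n^*(f)$. The inequality $R(h_0)<\|f\|^2$ implies

$$2\int k(h_0s)|\varphi|^2\ge\int k(h_0s)^2\Bigl(|\varphi|^2+\frac{1-|\varphi|^2}n\Bigr)\ge\frac c{nh_0}.$$

Thus $q\ge c/n$ by (2.5).

Let $G=\int_{|hs|\le\Delta}b(hs)|\varphi(s)|^2ds$ be the squared bias removed by the correction. Then

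$$\mathrm{MISE}_f(\tilde f_h)\le R(h)-G+\frac1n\int_{|hs|\le\Delta}\bigl(1-k(hs)^2\bigr)ds\le R(h)-G+C\varepsilon v. \tag{2.8}$$

Fix $A\ge1$. Cover the range of the integral defining $\mu$ by the sets $|hs|\le A\varepsilon$, $A\varepsilon<|hs|\le\Delta$ and $\Delta<|hs|\le1$. On the first set use $|\varphi|\le1$. On the other two use the Cauchy-Schwarz inequality and

$$\int_{z<|hs|\le1}\frac{ds}{b(hs)}\le \frac{Cz^{1-2r}}h .$$

Since $1/(n^2h)=v\varepsilon^{2r}$, we obtain

$$\mu^2\le C\bigl[A^2\varepsilon^2v^2+A^{1-2r}G\varepsilon v+\varepsilon^{r+1/2}R(h)v\bigr].$$

As $r\ge2$, it follows that

$$\frac{\mu^2}{\varepsilon v}\le CA^2\varepsilon R(h)+CA^{1-2r}G .$$

Choose $A$ with $BCA^{1-2r}\le1$. Multiplying by $B$, adding (2.8) and using (2.7) gives (2.6). □

**Remark 2.1.** The quantity $n\mu$ bounds the height of the low frequency part of $f$, and it replaces the supremum norm in the usual oracle inequalities. If this bound is large, then $f$ has much low frequency energy, and the ordinary estimator has a correspondingly large removable bias.

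## 3. An Aggregated Kernel Estimator with Bias Reduction

Let $\Lambda$ consist of the following Fourier multipliers, each with a bandwidth $t=t(\lambda)$:

- the flat-top multipliers $\ell(ts)$, with $t=e^{j\Delta}$ and $j\in\mathbb Z$;
- the cut-off multipliers $1(|ts|\le1)$, with $t=2^j$ and $j\in\mathbb Z$;
- the zero multiplier, with $t=\infty$.

They are even, take values in $[0,1]$, and satisfy

$$c/t\le\int\lambda^2\le\int\lambda\le C/t. \tag{3.1}$$

Let $f_\lambda$ be the estimator with Fourier transform $\lambda\varphi_n$.

Take two disjoint groups of $\lfloor n/2\rfloor$ observations and compute the smallest spacing within each group. Let $D$ be the larger of these two spacings, and put $\Lambda_D=\{\lambda\in\Lambda:t(\lambda)\ge D\}$. Define

$$U(s)=\frac1{n(n-1)}\sum_{j\ne l}e^{2\pi is(X_j-X_l)} .$$

Over probability vectors $\pi$ on $\Lambda_D$, minimize

$$\frac12\Bigl\|\sum_\lambda\pi_\lambda f_\lambda\Bigr\|^2+\frac12\sum_\lambda\pi_\lambda\|f_\lambda\|^2-2\sum_\lambda\pi_\lambda\int\lambda U, \tag{3.2}$$

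and let $\bar f=\sum_\lambda\hat\pi_\lambda f_\lambda$ for a minimizer $\hat\pi$. The set $\Lambda_D$ is compact in $L^1\cap L^2$, so a minimizer exists. Strict convexity of the squared norm makes $\bar f$ unique.

Criterion (3.2) is a cross-validated form of the $Q$-aggregation of [17], which was applied to densities in [18] and to ordered smoothers in [15]. Inequality (3.6) below is the basic inequality of that method.

Finally, following the projection idea of [19], project $\bar f$ in $L^2$ onto $\{g\ge0,\ \int g\le1\}$. Spread any missing mass uniformly over the interval centered at $X_1$ whose length is $n^2$ times the sample range. The result is a probability density, which we call $\hat f_n$.

We use the following consequence of the Rosenthal inequalities in [20] (Proposition 2.1, (2.18) and Section 2.5). Let $w$ be bounded and even, and let $\bar w(x,y)$ be $w(x-y)$ centered in both variables under $f$. Then for $p\ge2$,

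$$E\Bigl|\sum_{j\ne l}\bar w(X_j,X_l)\Bigr|^p\le C_p\Bigl[\bigl(n^2\sup_xEw(x-X_1)^2\bigr)^{p/2}+n^2E|w(X_1-X_2)|^p\Bigr]. \tag{3.3}$$

**Lemma 3.1.** Assume 1), 2) and 3), and let $p\ge4$. Let $\lambda_*\in\Lambda$ have a finite bandwidth $h$, define $v,V,\mu,q$ by (2.4), and suppose $q\ge c_0/n$. Put

$$d_\lambda^2=E\|f_\lambda-f_{\lambda_*}\|^2,\qquad y_\lambda=d_\lambda^2+\varepsilon V.$$

There is a nonrandom set $\Lambda_0\subset\Lambda\setminus\{\lambda_*\}$ with at most $C\Delta^{-1}\log n$ elements such that

$$\mathrm{MISE}_f(\hat f_n)\le\mathrm{MISE}_f(f_{\lambda_*})+C\varepsilon V+C\sum_{\lambda\in\Lambda_0}\mu^{p/2}y_\lambda^{1-p/2}. \tag{3.4}$$

The constants depend only on $K$, $p$ and $c_0$.

**Proof.** We have $\|f\|^2\le2/h+V\le3nV$. Splitting $f$ at frequency $1/h$ gives one part bounded by $n\mu$ and another of squared norm at most $V$. Hence, for bounded $\psi\in L^2$,

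$$\int\psi^2f\le n\mu\|\psi\|^2+\sqrt V\,\|\psi\|\,\|\psi\|_\infty . \tag{3.5}$$

*The final correction.* Projection does not increase the loss. Adding the missing mass increases it by at most $3/(n^2Z)$, where $Z$ is the sample range. Since $P(|X_1-X_2|\le t)\le2t\|f\|^2$, two independent pairs give $P(Z\le t)\le(2t\|f\|^2)^2$. Thus $EZ^{-1}\le4\|f\|^2$, and the expected cost is at most $CV/n$. It suffices to prove (3.4) for $\bar f$.

*The range of bandwidths.* By (3.1), we always have $\|\bar f-f\|^2\le C/D+CnV$. Put $t_0=n^{-8}/V$. A union bound within each group gives $P(D\le t)\le(n^3Vt)^2$, so

$$E\bigl[\|\bar f-f\|^2;\,D<t_0\bigr]\le CE[D^{-1};D<t_0]\le Cn^6V^2t_0\le CV/n .$$

Next divide each group into four disjoint blocks of size $m=\lfloor n/8\rfloor$, ignoring leftover observations. Let $Y$ count the pairs in a block that share a cell $[jh,(j+1)h)$. Then $EY=\binom m2q$ and $\mathrm{Var}\,Y\le EY+m^3q^{3/2}$. Chebyshev's inequality gives $P(Y=0)\le Cn^{-1/2}$.

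If $D>h$, all four blocks of one group have $Y=0$. Therefore $P(D>h)\le Cn^{-2}$. The loss on this event is at most $CnV$, so it also contributes at most $CV/n$.

*The basic inequality.* Suppose $t_0\le D\le h$, so that $\lambda_*\in\Lambda_D$. The derivative of (3.2) at $\hat\pi$ towards the point mass at $\lambda_*$ is nonnegative. Rearranged, this says

$$\|\bar f\|^2-\|f_{\lambda_*}\|^2\le\sum_\lambda\hat\pi_\lambda\Bigl[2\int(\lambda-\lambda_*)U-\frac12\|f_\lambda-f_{\lambda_*}\|^2\Bigr].$$

Writing $\delta=\lambda-\lambda_*$, we obtain

$$\|\bar f-f\|^2-\|f_{\lambda_*}-f\|^2\le\sup_{\lambda\in\Lambda_D}\Xi_\lambda,\qquad \Xi_\lambda=\int\Bigl[2\delta\bigl(U-\mathrm{Re}(\varphi_n\bar\varphi)\bigr)-\frac{\delta^2}2|\varphi_n|^2\Bigr]. \tag{3.6}$$

Let $\Lambda_0$ consist of the zero multiplier and all $\lambda\ne\lambda_*$ with $t_0\le t(\lambda)\le n/V$. It has the stated size. We have $\Xi_{\lambda_*}=0$, and $|\Xi_\lambda-\Xi_0|\le C\int\lambda\le CV/n$ whenever $t(\lambda)>n/V$. So the supremum in (3.6) is at most

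$$C\varepsilon V+\sum_{\lambda\in\Lambda_0}(\Xi_\lambda-\varepsilon V)_+ . \tag{3.7}$$

*Moments.* Fix $\lambda\in\Lambda_0$ and drop it from the notation. Since

$$d^2=\int\delta^2\Bigl(|\varphi|^2+\frac{1-|\varphi|^2}n\Bigr),$$

we have $\int\delta^2|\varphi|^2\le d^2$ and $\int\delta^2\le nd^2$. By (3.1),

$$\int|\delta|\le C\Bigl(\int\delta^2+\frac1h\Bigr)\le \frac{Cny}\varepsilon .$$

Moreover $E\Xi=-d^2/2$. Using $|\varphi_n|^2=1/n+(1-1/n)U$, the Hoeffding decomposition gives

$$W:=\Xi-E\Xi=\frac1n\sum_j\bigl(u(X_j)-Eu(X_1)\bigr)+\frac1{n(n-1)}\sum_{j\ne l}\bar w(X_j,X_l).$$

Here $u$ and $w$ have Fourier transforms $[2\delta-(1-\frac1n)\delta^2]\varphi$ and $2\delta-\frac12(1-\frac1n)\delta^2$. Because $|\delta|\le1$,

$$\|u\|\le3\sqrt y,\qquad \|w\|\le3\sqrt{ny},\qquad \|w\|_\infty\le Cny/\varepsilon .$$

Splitting at $|s|=1/h$ and applying the Cauchy-Schwarz inequality to each part gives

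$$\|u\|_\infty\le3\int|\delta||\varphi|\le3d\bigl(\sqrt{2/h}+\sqrt{nV}\bigr)\le C\sqrt{nVy}.$$

Put $\kappa^2=V/(n\varepsilon^2y)$. As $y\ge\varepsilon V$ and $\varepsilon\ge n^{-1/4}$, we have $\kappa\le1$ and $V/\sqrt n\le\kappa y$. These bounds and (3.5) yield

$$\frac{Eu(X_1)^2}n+\frac{\|u\|_\infty^2}{n^2}+\frac{\sup_xEw(x-X_1)^2}{n^2}\le C(\mu y+\kappa y^2).$$

The density of $X_1-X_2$ is bounded by $\|f\|^2$, so

$$n^{2-2p}E|w(X_1-X_2)|^p\le\frac{\|f\|^2\|w\|^2}{n^2}\Bigl(\frac{\|w\|_\infty}{n^2}\Bigr)^{p-2}\le CVy\Bigl(\frac y{n\varepsilon}\Bigr)^{p-2}\le C\kappa^2y^p .$$

Rosenthal's inequality for the linear term and (3.3) for the other term now give

$$E|W|^p\le C\bigl[(\mu y)^{p/2}+\kappa^2y^p\bigr].$$

Since $(\Xi-\varepsilon V)_+\le(W-y/2)_+\le|W|^p(y/2)^{1-p}$, it follows that

$$E(\Xi-\varepsilon V)_+\le C\mu^{p/2}y^{1-p/2}+\frac{CV}{n\varepsilon^2}.$$

Summed over $\Lambda_0$, the last term is at most $CV\log n/(n\varepsilon^{5/2})$. This is at most $C\varepsilon V$ because $n\varepsilon^{7/2}\ge n^{1/8}$. Inserting these bounds in (3.7) proves (3.4). □

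**Theorem 3.1.** Under 1), 2) and 3), for every $n\ge16$ and every density $f\in L^2(\mathbb R)$,

$$\mathrm{MISE}_f(\hat f_n)\le\bigl(1+Cn^{-1/(2r)}\bigr)R_n^*(f). \tag{3.8}$$

If in addition $\int|s|^{2\beta}|\varphi(s)|^2ds\le L$ for some $\beta,L>0$, then

$$\mathrm{MISE}_f(\hat f_n)\le C_{\beta,L}\,n^{-2\beta/(2\beta+1)}, \tag{3.9}$$

where $C_{\beta,L}$ depends only on $K$, $\beta$ and $L$.

**Proof.** We first check that the multipliers are well separated. Comparing the norms of two flat-top multipliers gives

$$\|\ell(e^{j\Delta}h\,\cdot)-\ell(h\,\cdot)\|^2\ge\frac{(e^{-j\Delta/2}-1)^2\|\ell\|^2}h\ge\frac{c\min(1,j^2\varepsilon)}h . \tag{3.10}$$

For distinct $\lambda,\lambda'\in\Lambda$ that are not both flat-top,

$$\|\lambda-\lambda'\|^2\ge c\max\{1/t(\lambda),1/t(\lambda')\}. \tag{3.11}$$

This is immediate when both take only the values 0 and 1. Otherwise let $\lambda$ be the flat-top one. Since $\min(\ell,1-\ell)\ge c$ on $[1,2]$, we get $\|\lambda-\lambda'\|\ge c\|\lambda\|$. The triangle inequality then gives $\|\lambda'\|\le C\|\lambda-\lambda'\|$, and (3.11) follows from (3.1).

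To prove (3.8), take $h$ from Theorem 2.1 and apply Lemma 3.1 with $\lambda_*=\ell(h\,\cdot)$ and $p=4$. Since $y_\lambda\ge\|\lambda-\lambda_*\|^2/n$, the two separation bounds give

$$\sum_{\lambda\in\Lambda_0}\frac1{y_\lambda}\le\frac C{\varepsilon v}\sum_{j\ne0}\frac1{j^2}+\frac{C\log n}{\Delta v}\le\frac C{\varepsilon v}.$$

Therefore

$$\mathrm{MISE}_f(\hat f_n)\le\mathrm{MISE}_f(\tilde f_h)+C\frac{\mu^2}{\varepsilon v}+C\varepsilon V,$$

and Theorem 2.1 gives (3.8).

To prove (3.9), allow constants to depend on $\beta$ and $L$. Let $h_1$ be a power of two within a factor two of $n^{-1/(2\beta+1)}$. Let $h$ be the smallest power of two such that

$$h\ge h_1\quad\text{and}\quad\int_{|s|\le1/h}|\varphi|^2\ge\frac1{nh}.$$

It exists because $\varphi$ is continuous and $\varphi(0)=1$. By 2) and (2.5), $q\ge c/n$.

If $h=h_1$, then $\mu/v\le\sqrt{2h}\,\|f\|\le C\sqrt h$. If $h>h_1$, minimality gives $\int_{|s|\le1/h}|\varphi|^2\le2v$, and hence $\mu/v\le2/\sqrt n$. In this second case we also have $\int_{|s|\le1/h_1}|\varphi|^2\le1/(nh_1)$. In both cases,

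$$V\le Cn^{-2\beta/(2\beta+1)},\qquad \mu/v\le Cn^{-1/(4\beta+2)} .$$

Apply Lemma 3.1 to the cut-off multiplier of bandwidth $h$, with $p=8\beta+4$. Its MISE is at most $2V$, and $y_\lambda\ge cv$ by (3.11). Each term of the sum in (3.4) is then at most $Cv/n$, and there are at most $Cn$ terms. Hence $\mathrm{MISE}_f(\hat f_n)\le CV$. □

**Remark 3.1.** The estimator does not use $\beta$ or $L$. With the normal kernel it has integrated error $O(n^{-8/9})$ for $\beta=4$ and $O(n^{-12/13})$ for $\beta=6$, which are the orders considered pointwise in [1]. It is also never negative, and its MISE never exceeds the best-bandwidth risk by more than a factor $1+Cn^{-1/4}$.

## 4. A Lower Bound for Arbitrary Estimators

We construct a random density for which one fixed kernel estimator is Bayes up to a small multiple of $1/n$. A bandwidth chosen after seeing the density then saves a larger multiple of $1/n$, and no estimator can share that saving.

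Viewing a linear smoother as optimal for a random density goes back to [21]. We use the van Trees argument in the form of [22]; see [23] for its use in second order lower bounds. Here the perturbation is placed on the square root of the density. This keeps the density nonnegative and controls the Fisher information even where the density is small.

**Theorem 4.1.** Under 1), 2) and 3), there are $c>0$ and $n_0$, depending only on $K$, with the following property. For every $n\ge n_0$ and every estimator $T$, some bounded density $f$ supported on $[0,1]$ satisfies

$$\mathrm{MISE}_f(T)\ge\bigl(1+c\,n^{-1/(2r)}\bigr)R_n^*(f).$$

Consequently (1.1) holds.

**Proof.** Fix a real $g_0\in C^\infty$ supported in $[1/4,3/4]$ with $\|g_0\|=1$, and put $f_0=g_0^2$. For a constant $a\in(0,1]$ to be chosen, set

$$h=a\varepsilon,\qquad \eta=h^{1+1/r},\qquad k_j=k(hj).$$

Limits are taken as $n\to\infty$ with $a$ fixed. The constants $c$ and $C$ do not depend on $a$ once $n$ is large. Expectations include the prior defined next.

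*The prior.* On $[0,1]$ let $e_0=1$, and for $j\ge1$ let $e_j=\sqrt2\cos2\pi jx$ and $e_{-j}=\sqrt2\sin2\pi jx$. For $|j|\le n$, take independent centered normal variables $\theta_j$ with variances

$$\tau_j=\frac{k_j}{4n(1+\eta-k_j)} .$$

Define

$$\xi=\sum_{|j|\le n}\theta_je_j,\qquad g=g_0+\xi,\qquad N=\|g\|^2,\qquad f=g^2/N,$$

with $f=0$ outside $[0,1]$. The process $\xi$ is stationary on the circle, with variance $\sigma^2=\sum\tau_j$. By 1)-3),

$$\sigma^2\le\frac Cn\Bigl(\frac1\eta+\frac{\eta^{1/r-1}}h\Bigr),$$

so $nh^2\sigma^2\to0$. Since $nh^4\ge a^4$, we conclude that

$$h^2\sigma^2=o(1/n),\qquad \sigma^4=o(1/n),\qquad \sigma+\eta=o(h). \tag{4.1}$$

For every fixed $p\ge1$,

$$\bigl(E|N^{-1}-1|^p\bigr)^{1/p}=O(\sigma). \tag{4.2}$$

To see this, note that $|N-1|\le2\|\xi\|+\|\xi\|^2$ and $E\|\xi\|^m=O(\sigma^m)$ for all $m$. This handles the event $N\ge1/2$, and it shows that $P(N<1/2)=O(\sigma^m)$ for all $m$. Also

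$$N\ge\sum_{j=1}^m(\langle g_0,e_j\rangle+\theta_j)^2,$$

and for fixed $m$ these coordinates have variances at least $1/n$ when $n$ is large. Taking $m>4p$ bounds $EN^{-2p}$ by a power of $n$. Since $\sigma$ is polynomially small in $n$, the Cauchy-Schwarz inequality gives (4.2).

We will also use a standard consequence of Gaussian hypercontractivity [24]. Every polynomial $P$ of degree at most four in jointly normal variables satisfies

$$(EP^2)^{1/2}\le CE|P|, \tag{4.3}$$

with an absolute constant.

*Step 1: the risk of an arbitrary estimator.* Let $S_j$ be the derivative with respect to $\theta_j$ of the logarithm of the joint density of $(\theta,X_1,\dots,X_n)$. In the direction $w=\sum w_je_j$, the score of one observation is

$$2w(X)/g(X)-2\langle g,w\rangle/N .$$

Given $\theta$, it has mean zero and variance at most $4\|w\|^2/N$. Hence

$$E\Bigl(\sum w_jS_j\Bigr)^2\le\sum I_jw_j^2,\qquad I_j=4nEN^{-1}+\frac1{\tau_j}=\frac{4n}{k_j}\bigl(1+o(h)\bigr),$$

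uniformly in $j$.

Since $g_0$ is not a trigonometric polynomial, $N$ is bounded away from zero for each fixed $n$. Thus $f(x)$ and the likelihood are smooth in $\theta$ and bounded, with bounded derivatives. Whenever $E(T(x)-f(x))^2<\infty$, integration by parts gives

$$E[(T(x)-f(x))S_j]=\psi_j(x),\qquad \psi_j=E\frac{\partial f}{\partial\theta_j}.$$

Expanding the square of $T(x)-f(x)-\sum_jS_j\psi_j(x)/I_j$ and integrating over $x$, we get

$$E\|T-f\|^2\ge\sum_{|j|\le n}\|\psi_j\|^2/I_j .$$

Now $\partial f/\partial\theta_j=2ge_j/N-2g^2\langle g,e_j\rangle/N^2$. With $\gamma_j=\langle g_0,e_j\rangle$, (4.2) gives

$$\psi_j=2(g_0e_j-\gamma_jf_0)+O(\sigma),$$

uniformly in $j$ and $x$. Since $\sum k_j=O(1/h)$, it follows from (4.1) that

$$nE\|T-f\|^2\ge\sum_{|j|\le n}k_j\|g_0e_j-\gamma_jf_0\|^2-o(1).$$

Expand the square. The identity $e_j^2+e_{-j}^2=2$ gives $\sum k_j\|g_0e_j\|^2=\sum k_j$. By Parseval's identity and dominated convergence, the other two terms tend to $-2\|f_0\|^2$ and $\|f_0\|^2$. As $\sum_{|j|>n}k_j=o(1)$, we have, uniformly in $T$,

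$$nE\|T-f\|^2\ge\Gamma_n-o(1),\qquad \Gamma_n=\sum_{j\in\mathbb Z}k_j-\|f_0\|^2 . \tag{4.4}$$

*Step 2: the risk of the kernel estimator.* For $|u|\le1$, let $R^\circ(u)$ be (2.2) at bandwidth $h'=e^uh$, with the integrals replaced by sums over $s\in\mathbb Z$. We claim that, uniformly over nonrandom $|u|\le1$,

$$E|R(e^uh)-R^\circ(u)|=o(1/n). \tag{4.5}$$

With $J=(1-1/n)K*K-2K$,

$$R(h')=\|f\|^2+\frac{(K*K)_{h'}(0)}n+\iint J_{h'}(x-y)f(x)f(y)\,dx\,dy .$$

By Poisson summation, $R^\circ(u)$ is the same expression with both kernels periodized. The middle term changes by $o(1/n)$. The last term changes by

$$\sum_{m\ne0}\iint J_{h'}(x-y+m)f(x)f(y)\,dx\,dy.$$

If $x$ or $y$ lies in $[1/4,3/4]$, then $|x-y+m|\ge|m|-3/4$, and rapid decay makes this part $o(1/n)$. Otherwise $Ef(x)f(y)=E[\xi(x)^2\xi(y)^2/N^2]=O(\sigma^4)$, which is $o(1/n)$. This proves (4.5).

For a function $\psi$ on $[0,1]$ with Fourier coefficients $\hat\psi(j)$, put

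$$\mathcal B(\psi)=\sum_jb(hj)|\hat\psi(j)|^2\le\|\psi\|^2 .$$

Write $g^2=\zeta+\chi$, where $\zeta=2g_0\xi$ and $\chi=f_0+\xi^2$. The symmetry $\xi\mapsto-\xi$ gives $E\mathcal B(g^2)=E\mathcal B(\zeta)+E\mathcal B(\chi)$. By (2.1) and (4.1),

$$E\mathcal B(\chi)\le Ch^{2r}+C\sigma^4\le\bigl(Ca^{2r}+o(1)\bigr)/n. \tag{4.6}$$

The weights $|\hat g_0(l)|^2$ are even in $l$, sum to one and have a finite second moment. Since $b''$ is bounded, Taylor expansion gives

$$\begin{aligned}E\mathcal B(\zeta)&=4\sum_j\tau_j\sum_l|\hat g_0(l)|^2\,b(hj+hl)\\&\le4\sum_j\tau_jb(hj)+Ch^2\sigma^2\le\frac1n\sum_jk_j(1-k_j)+o(1/n).\end{aligned}\tag{4.7}$$

In particular $E\mathcal B(g^2)\le C/(nh)$. By (4.2) and (4.3),

$$E\bigl[|N^{-2}-1|\,\mathcal B(g^2)\bigr]=O\bigl(\sigma/(nh)\bigr)=o(1/n), \tag{4.8}$$

so $E\mathcal B(f)=E\mathcal B(g^2)+o(1/n)$. Finally $E\|f-f_0\|^2\to0$, and hence $E\sum k_j^2|\varphi(j)|^2\to\|f_0\|^2$. Adding the bias and variance terms yields

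$$nER^\circ(0)\le\Gamma_n+Ca^{2r}+o(1). \tag{4.9}$$

*Step 3: the gain from knowing the density.* Put $\alpha(s)=sb'(s)$ and $Q(\psi)=\sum_j\alpha(hj)|\hat\psi(j)|^2$. Differentiation gives

$$(R^\circ)'(0)=Q(f)+m_n+O(\|f\|^2/n),$$

where $m_n$ is nonrandom. Since $|\alpha|\le Cb$,

$$|Q(g^2)-Q(\zeta)|\le C\mathcal B(\chi)+C\sqrt{\mathcal B(\chi)\mathcal B(\zeta)} .$$

Together with (4.6)-(4.8), this implies

$$E|Q(f)-Q(\zeta)|\le\frac{Ca^r+o(1)}{n\sqrt h}. \tag{4.10}$$

Choose a compact interval $I\subset(0,\infty)$ of positive length on which $\alpha$ does not vanish. For $hj\in I$ we have $\tau_j\ge c/n$. The Fourier coefficients of $g_0e_j$ are $(\hat g_0(l-j)+\hat g_0(l+j))/\sqrt2$, and $\alpha$ is even, bounded and Lipschitz. Hence $Q(g_0e_j)=\alpha(hj)+o(1)$ uniformly over these $j$.

Now $Q(\zeta)$ is a quadratic form in the independent normal variables $\theta_j$. Keeping only the diagonal terms in its variance gives

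$$\mathrm{Var}\,Q(\zeta)\ge2\sum_{hj\in I}\bigl(4\tau_jQ(g_0e_j)\bigr)^2\ge\frac c{n^2h}.$$

By (4.3), $E|Q(\zeta)+m_n|\ge c/(n\sqrt h)$. In view of (4.10), for all sufficiently small $a$ and then all large $n$,

$$E|(R^\circ)'(0)|\ge\frac{c_1}{n\sqrt h},$$

with $c_1>0$ independent of $a$.

By (2.1), $|(R^\circ)''(u)|\le C(\mathcal B(f)+1/(nh))$ for $|u|\le1$. Thus for $0<u\le1$,

$$E\min\{R^\circ(u),R^\circ(-u)\}\le ER^\circ(0)-\frac{c_1u}{n\sqrt h}+\frac{Cu^2}{nh}.$$

Take $u$ to be a small constant times $\sqrt h$, and use (4.5) and (4.9). For some $c_2>0$ independent of $a$, we obtain

$$nER_n^*(f)\le\Gamma_n-c_2+Ca^{2r}+o(1). \tag{4.11}$$

*Conclusion.* Fix $a$ small enough for Step 3 and such that $Ca^{2r}\le c_2/2$. By (4.4) and (4.11), for large $n$ and every $T$,

$$E\,\mathrm{MISE}_f(T)-ER_n^*(f)\ge\frac{c_2}{3n},\qquad ER_n^*(f)\le\frac C{nh}.$$

Hence $E\,\mathrm{MISE}_f(T)\ge(1+ch)ER_n^*(f)$, and some realization of $f$ satisfies the asserted inequality. Combining this with Theorem 3.1 gives (1.1). □

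**Remark 4.1.** The exponent reflects a balance between two terms. Knowing the density saves about $1/n$, which is a fraction $h$ of the risk. The smooth shape $f_0$ creates a squared bias of order $h^{2r}$, which a bias reduced estimator can remove. The two terms are comparable at $h\asymp n^{-1/(2r)}$, below the usual bandwidth order $n^{-1/(2r+1)}$.

**Remark 4.2.** Theorem 4.1 covers additive, multiplicative and geometric corrections with any data-driven bandwidths. The unfavorable density may depend on $n$ and on the estimator, so there is no conflict with faster convergence at a fixed smooth density.

## 5. Concluding Remarks

For univariate kernels satisfying 1)-3) and for large samples, no estimator has MISE at most the best-bandwidth risk at every square integrable density. The unavoidable relative excess has exact order $n^{-1/(2r)}$. One estimator attains this order while remaining a probability density and achieving the faster rates that motivate bias reduction. The exponent also shows that best-bandwidth risks of higher order kernels are harder to match: passing from the normal kernel to its bias reduced version changes the excess from order $n^{-1/4}$ to order $n^{-1/8}$.

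We have not determined the constants in (1.1) or the size of $n_0$. The lower bound does not cover kernels whose Fourier transform takes negative values, such as the Epanechnikov kernel, since the prior variances would then be negative. Its proof is also specific to the line, because the error $h^2\sigma^2$ in (4.7) is no longer $o(1/n)$ in higher dimensions.
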